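# Doubly Exponential Complexity of Dikin's Affine Scaling Algorithm for Concave Quadratic Minimization over a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case iteration count, in exact arithmetic, of Dikin's affine scaling algorithm for strictly concave quadratic minimization over the $n$-cube. For any fixed radius and stepsize cap, and integer coefficients of $O(n)$ bits, the count from the center is $2^{2^{\Theta(n)}}$. The lower bound holds for a problem with a single local minimizer whose Hessian, after diagonal scaling, has condition number at most $3/2$. From the center, and from all but a vanishing fraction of starting points, its relative objective gap stays above $1/\log^{11}n$ for $2^{2^{n/4}}$ iterations. Under a nondegeneracy assumption the upper bound becomes singly exponential. We also give a problem with negative Hessian diagonal on which the algorithm, started at the center, needs $2^{n^{1/4}}$ iterations to approach its limit under every perturbation of size $1/n$ of the linear term.

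**Key words.** Nonconvex quadratic minimization, affine-scaling algorithm, iteration complexity, degeneracy, smoothed analysis.

## 1 Introduction

Our subject is the box constrained quadratic program (QP)

$$\min\quad f(x)\doteq\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad 0\le x\le e,\tag{1}$$

where $Q\in\Re^{n\times n}$ is symmetric and $e$ is the vector of ones. The affine-scaling (AS) algorithm of Dikin [5] and Ye [21], in the form studied by Tseng [19], starts at an interior point $x^0$ and sets

$$x^{k+1}\doteq x^k+t_kd^k.\tag{2}$$

Here $d^k$ is any global minimizer of

$$\tfrac12d^TQd+\nabla f(x^k)^Td\quad\text{subject to}\quad\|(S^k)^{-1}d\|\le\beta,\tag{3}$$

where $S^k$ is diagonal with entries $s_j^k\doteq\min\{x_j^k,1-x_j^k\}$, and

$$t_k\in\arg\min\left\{f(x^k+td^k):\ 1\le t\le\bar t,\ -\beta x^k\le td^k\le\beta(e-x^k)\right\}.\tag{4}$$

The radius $\beta\in(0,1)$ and the cap $\bar t\in[1,\infty)$ are fixed. The algorithm is invariant under rescaling of the variables, so (1) represents every bounded box.

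Convergence of the AS algorithm has been analyzed for convex QP [13, 18], for concave objectives [14], and for nonconvex QP [3, 19, 20, 21]. Tseng [19] proved, with no nondegeneracy assumption, that $f(x^k)$ converges Q-linearly from some index onward. He also proved convergence of $x^k$ for a class of $Q$ containing all matrices with negative diagonal. His experiments with $n=100$ took between 21 and 64 iterations, with little dependence on the condition number; see also [10]. His analysis does not bound the index at which linear convergence sets in, and so it leaves the complexity of the algorithm open.

We show that this index can be doubly exponential in $n$. The algorithm can therefore be exponentially slower than enumerating all $2^n$ vertices.

- For negative definite $Q$ and integer data, the iterates converge linearly to a strict local minimizer after at most $(Cn)^{2^n}L$ iterations, where $L$ measures the input size. If no multiplier vanishes at any vertex, $C4^nnL$ iterations suffice (Theorem 1).
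- The double exponential is necessary, even with a well-conditioned scaled Hessian, a unique local minimizer, and a central or random starting point (Theorem 2).
- For $Q$ with negative diagonal, removing degeneracy by perturbing $c$ does not make the algorithm polynomial. A lower bound of $2^{n^{1/4}}$ from the center holds throughout a ball of linear terms of radius $1/n$ (Theorem 3).

The reason for Theorem 2 is as follows. Near a vertex where one multiplier vanishes, a variable at distance $\epsilon$ from its bound has partial derivative $O(\epsilon)$. Before it can move away, the algorithm drives the other variables to within $O(\epsilon^2)$ of their bounds. Each such vertex thus doubles $\log(1/\epsilon)$, whereas one iteration changes this quantity by at most a constant. We force the iterates past exponentially many such vertices.

The closest earlier lower bound is that of Megiddo and Shub [12], whose continuous AS trajectories for linear programming pass near all vertices of a Klee–Minty cube. We know of no earlier doubly exponential bound for the AS algorithm. Several of our ingredients have precedents. Counters built from quadratic energies are classical [9, 15, 16]. Delays that compound along a chain of saddle points appear for gradient descent [6], softmax policy gradient [11], and learning in potential games [1], where fictitious play is shown to be doubly exponential. The proof of Theorem 3 borrows successive approximation from analog-to-digital conversion.

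Our bounds concern exact arithmetic and the approach of $f(x^k)$ to its limit. On our examples, a stopping test based on the first-order residual can stop earlier, with the objective gap still large. Approximate KKT points can be computed in time polynomial in $n$ and the inverse tolerance [22], while computing an exact one is CLS-complete [8].

Throughout, $\|\cdot\|$ is the 2-norm, $\|Q\|_\infty$ is the largest absolute row sum, and logarithms have base 2. We write $\operatorname{osc}f$ for the maximum of $f$ minus its minimum over the cube. The letter $C$ denotes positive constants depending only on $\beta$ and $\bar t$, and "large $n$" refers to a threshold depending only on them. The *slope* in coordinate $j$ at a vertex $v$ is

$$h_j(v)\doteq(1-2v_j)\nabla_jf(v),$$

the derivative along the edge leaving $v$.

## 2 Basic Properties

From now on $Q_{jj}<0$ for all $j$. The local minimizers of (1) are then exactly the vertices at which all slopes are positive. We use freely that the algorithm is invariant under reflections $x_j\mapsto1-x_j$ and under positive scaling of $f$.

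Let $\hat x^k\doteq x^k+d^k$, which lies on the segment $[x^k,x^{k+1}]$. By the optimality conditions for (3) [4, Section 7.2], there is a multiplier $\lambda_k$ with

$$d^k=-\frac{(S^k)^2\nabla f(\hat x^k)}{\lambda_k},\qquad Q+\lambda_k(S^k)^{-2}\succeq0,\qquad\|(S^k)^{-1}d^k\|=\beta.\tag{5}$$

The middle relation ensures $\lambda_k\ge|Q_{jj}|(s_j^k)^2>0$ and $(d^k)^TQd^k\ge-\lambda_k\beta^2$. Expanding $f$ about $\hat x^k$ gives

$$f(x^k)-f(x^k+td^k)=t\lambda_k\beta^2+\tfrac12\left(1-(t-1)^2\right)(d^k)^TQd^k.$$

Hence $\Delta_k\doteq f(x^k)-f(x^{k+1})$ satisfies

$$\Delta_k\ge\tfrac12\beta^2\lambda_k\ge\tfrac12\beta^2|Q_{jj}|(s_j^k)^2\quad\forall j,\qquad\text{and}\qquad\Delta_k\le\bar t^{\,2}\lambda_k\ \text{ if }Q\prec0.\tag{6}$$

Let $\Gamma\doteq\max\{1+\bar t\beta,\,1/(1-\beta)\}$. By (3) and (4), as in [19, Lemma 2],

$$\frac{x_j}{x_j^k},\ \frac{1-x_j}{1-x_j^k}\in[1/\Gamma,\Gamma]\qquad\forall x\in[x^k,x^{k+1}],\ \forall j.\tag{7}$$

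By (6), $s^k\to0$, so (7) implies that $x^k$ converges to a vertex. All slopes there are nonnegative, since otherwise (5) would eventually move some coordinate away from that vertex.

Define the *clock* $\tau_k$ and the *depth* $\theta$ by

$$\tau_k\doteq\sum_{l<k}\frac{t_l}{\lambda_l},\qquad\theta(y)\doteq\int_y^{1/2}\frac{dt}{\min\{t,1-t\}^2}.$$

Thus $\theta(y)=1/y-2$ for $y\le1/2$, $\theta(1-y)=-\theta(y)$, and $-1/(1-y)\le\theta(y)\le1/y$. If $y$ stands for $x_j$ or $1-x_j$, then $\partial_y$ denotes $\partial f/\partial y$ evaluated at the point $\hat x$ of the iteration in question.

**Lemma 1** *Let $y$ be $x_j$ or $1-x_j$, let $\gamma\ge0$, and let $k\le k'$.*

*(a) If $\partial_y\ge\gamma$ at iterations $k,\dots,k'-1$, then $y$ is nonincreasing over these iterations and $\theta(y^{k'})\ge\theta(y^k)+\Gamma^{-2}\gamma(\tau_{k'}-\tau_k)$.*

*(b) If $\partial_y\ge-\gamma$ at these iterations, then $\theta(y^{k'})\ge\theta(y^k)-\Gamma^2\gamma(\tau_{k'}-\tau_k)$.*

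**Proof.** By (2), (5), (7) and the mean value theorem, $\theta(y^{l+1})-\theta(y^l)=\kappa(\tau_{l+1}-\tau_l)\partial_y$ for some $\kappa\in[\Gamma^{-2},\Gamma^2]$. Sum over $l$. ■

The next lemma describes the passage along an edge. Part (b) is the source of the squaring.

**Lemma 2** *Let $H\ge\max\{1,\|Q\|_\infty\}$ and $\eta\ge0$. Let $v,v'$ be vertices differing only in coordinate $i$, with $h_j(v)\ge1$ and $h_j(v')\ge-\eta$ for all $j\ne i$. Suppose that one of the following holds.*

*(a) $|x_j^k-v_j|\le\rho<1$ for all $j\ne i$, and $\epsilon'\doteq\Gamma\eta+\Gamma^2H\rho$.*

*(b) $h_i(v)\ge-\eta$, $\|x^k-v\|_\infty\le\epsilon$, and $\epsilon'\doteq\Gamma\eta+12\Gamma^7H^2\epsilon^2\le\epsilon$.*

*Then either the iterates converge to $v$, or $\|x^{k'}-v'\|_\infty\le\epsilon'$ for some $k'\ge k$.*

**Proof.** Reflect so that $v=0$. For $j\ne i$ and $x$ in the cube,

$$\nabla_jf(x)\ge(1-x_i)h_j(v)+x_ih_j(v')-H\max_{l\ne i}x_l\ge1-x_i-\eta-H\max_{l\ne i}x_l.$$

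(a) If an iterate has $\max_{j\ne i}x_j\le\rho$ and $1-x_i>\epsilon'$, then (7) gives $\partial_{x_j}\ge\epsilon'/\Gamma-\eta-\Gamma H\rho=0$ for $j\ne i$. So these coordinates do not increase until $1-x_i\le\epsilon'$, and $\rho\le\epsilon'$. If $1-x_i\le\epsilon'$ never occurs, the limit vertex is $v$.

(b) We have $\eta\le\epsilon$ and $\Gamma H\epsilon\le1/12$. Let $k_1$ be the first index after $k$ with $x_i>2\epsilon$. By induction, at iterations $k,\dots,k_1-1$ we have $\|\hat x\|_\infty\le2\Gamma\epsilon$, and hence

$$\partial_{x_j}\ge\tfrac12\quad(j\ne i),\qquad\partial_{x_i}\ge-3\Gamma H\epsilon.$$

If $k_1$ does not exist, the limit is $v$. Otherwise the depth of $x_i$ has fallen by at least $1/(2\epsilon)$, so Lemma 1(b) gives $\tau_{k_1}-\tau_k\ge1/(6\Gamma^3H\epsilon^2)$. By Lemma 1(a), $x_j^{k_1}\le\rho\doteq12\Gamma^5H\epsilon^2$ for $j\ne i$. Now apply (a). ■

## 3 Upper Bound: Strictly Concave Case

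In this section we bound the index at which linear convergence begins. The main point is that a visit to one vertex multiplies the iteration count by at most $Cn$.

**Theorem 1** *Let $Q\prec0$ and $c$ have integer entries, let $H\ge\max\{2,\|Q\|_\infty+\|c\|_\infty\}$, and let $L\doteq n\log(nH)+\log(1/\min_js_j^0)$. There exist a strict local minimizer $x^*$ and an index $\bar k\le(Cn)^{2^n}L$ such that*

$$\tfrac12\|x^k-x^*\|_1\le f(x^k)-f(x^*)\le(1-\beta^2/n)^{k-\bar k}\qquad\forall k\ge\bar k.$$

*If no slope at any vertex is zero, then one can take $\bar k\le C4^nnL$.*

**Proof.** Let $v(k)$ be a vertex nearest to $x^k$, and let $\psi(t)\doteq f(v(k)+t(x^k-v(k)))$. The steps $\pm\beta n^{-1/2}(x^k-v(k))$ are feasible in (3), and $\psi$ is a concave quadratic. Hence

$$\Delta_k\ge\frac{\beta}{\sqrt n}|\psi'(1)|+\frac{\beta^2}{2n}|\psi''|\ge\frac{\beta^2}{n}|f(x^k)-f(v(k))|.\tag{8}$$

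It follows that, for each vertex $v$ and each $\delta\in(0,1]$,

$$\#\{k:\ v(k)=v,\ \Delta_k\ge\delta\}\le Cn\log(2nH/\delta).\tag{9}$$

Indeed, for these $k$ the numbers $f(x^k)-f(v)$ lie in $[-nH,nH]$. At most three of them lie in $[-\delta,\delta]$, and by (8) at most $1+n/\beta^2$ lie in each interval $\pm[2^i\delta,2^{i+1}\delta]$.

Put $\epsilon_1\doteq\beta^2/(16\bar t\,\Gamma^2H^{n+1})$ and $\epsilon_0\doteq\beta^2\epsilon_1/(3n)$. Call iteration $k$ *slow at $v$* if $\Delta_k\le\epsilon_0$ and $v(k)=v$. By (9), at most $C2^nnL$ iterations are not slow.

Let $k_0$ be the first iteration that is slow at $v$, and let $k'\ge k_0$ be any such iteration. By (8),

$$\sum_{k=k_0}^{k'}\Delta_k\le2n\epsilon_0/\beta^2+\epsilon_0\le\epsilon_1.\tag{10}$$

For $k_0\le k\le k'$, (6) then gives $\|s^k\|_\infty\le1/(2\Gamma H)$, and (7) gives $v(k)=v$. Reflect so that $v=0$, and let $h$ be the integer vector of slopes at $v$. Then $\|\nabla f(\hat x^k)-h\|_\infty\le1/2$ for these $k$. Let $J\doteq\{j:h_j\le0\}$.

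Suppose $J=\emptyset$. By induction every coordinate decreases at every iteration $k\ge k_0$, and $f(x^k)-f(v)\ge\frac12\|x^k\|_1$. Thus (8) gives the asserted inequalities with $x^*=v$ and $\bar k=k_0$.

Suppose $J\ne\emptyset$. Since $|\det Q|\ge1$, the least eigenvalue of $-Q$ is at least $H^{1-n}$. So the convex function

$$\phi(x)\doteq-h_J^Tx_J-\tfrac12x_J^TQ_{JJ}x_J$$

satisfies $\frac12H^{1-n}\|x_J\|^2\le\phi(x)\le2nH\|x\|_\infty$ on the cube. Fix $k\in[k_0,k']$. For $j\notin J$ we have $\partial_{x_j}\ge1/2$, so (5) yields $\hat x_j^k\le x_j^k\le2\lambda_k$. Let $\gamma$ be the 2-norm of $(d_j^k/x_j^k)_{j\in J}$. Using (5) again,

$$\nabla\phi(\hat x^k)^Td^k\ge\lambda_k\gamma^2-2H\lambda_k\gamma\|x_J^k\|,\qquad(d_J^k)^TQ_{JJ}d_J^k\ge-\lambda_k\gamma^2.$$

By convexity of $\phi$ and $t_k\ge1$,

$$\begin{aligned}\phi(x^{k+1})-\phi(x^k)&\ge t_k\nabla\phi(\hat x^k)^Td^k+\tfrac12(d_J^k)^TQ_{JJ}d_J^k\\&\ge t_k\lambda_k\left(\tfrac12\gamma^2-2H\gamma\|x_J^k\|\right)\\&\ge-2\bar tH^2\lambda_k\|x_J^k\|^2\ \ge\ -4\bar tH^{n+1}\lambda_k\,\phi(x^k).\end{aligned}$$

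By (6) and (10), the factors $4\bar tH^{n+1}\lambda_k$ sum to at most $1/2$. Hence $\phi(x^k)\ge\phi(x^{k_0})/2$ on $[k_0,k']$. Since $s_j^{k_0}\ge\Gamma^{-k_0}s_j^0$, the bounds on $\phi$ and (6) give $\Delta_k\ge2^{-C(k_0+L)}$. By (9), at most $Cn(k_0+L)$ iterations are slow at $v$.

There are infinitely many iterations, so a slow iteration with $J=\emptyset$ occurs. Let $\bar k$ be the first one. Let $k_1<k_2<\dots\le\bar k$ be the first slow iterations at the successive vertices; there are at most $2^n$ of them. We have shown that $k_1\le C2^nnL$ and $k_{i+1}\le Cn(k_i+2^nL)$. This gives $\bar k\le(Cn)^{2^n}L$.

Finally, suppose that no slope is zero. Lemma 1(b) gives $1/s_j^k\le2^{CL}(1+\tau_k)$ for all $j,k$. By (6), the iterations that are not slow add at most $2^{CL}$ to the clock in total. On an interval $[k_0,k']$ with $J\ne\emptyset$, some coordinate has $\partial_{x_i}\le-1/2$, so Lemma 1(a) gives $\tau_{k'+1}-\tau_{k_0}\le2\Gamma^2/s_i^{k_0}$. Each vertex therefore multiplies $1+\tau$ by at most $2^{CL}$. Consequently $s_j^k$ and $\Delta_k$ are at least $2^{-C2^nL}$ for $k\le\bar k$, and (9) gives $\bar k\le C4^nnL$. ■

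## 4 A Counter and a Fuse

Both lower bounds are assembled from two quadratic functions. The first, the *counter*, has an exponentially long path of degenerate vertices.

**Lemma 3** *For each $m\ge1$ there is a quadratic function $g$ on $[0,1]^{6m}$ with the following properties. Its Hessian $B$ has negative diagonal, and $B$ and the linear coefficients are integers of absolute value $2^{O(m)}$.*

*(a) There is a path of adjacent vertices $\bar y^0=0,\bar y^1,\dots,\bar y^P=e$, with $P=3^{m+1}-3$. At $\bar y^t$ the slope is $0$ in the coordinate that changes next and at least $1$ in all others. One coordinate $y_*$ changes only in the last step, and its slope is positive at every vertex with $y_*=1$.*

*(b) The only vertex at which all slopes are positive is $e$.*

*(c) $\sum_{j\ne i}|B_{ij}|/\sqrt{B_{ii}B_{jj}}\le0.1$ for every $i$.*

**Proof.** Use the variables $z_{\ell,i}\doteq2y_{\ell,i}-1$, with *levels* $\ell=1,\dots,m$ and $i=1,\dots,6$. Set $z_{m,0}\doteq1$ and $z_{m,7}\doteq-1$, and for $\ell\ge2$ set

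$$z_{\ell-1,0}\doteq z_{\ell,1}-z_{\ell,3}+z_{\ell,5},\qquad z_{\ell-1,7}\doteq z_{\ell,2}-z_{\ell,4}+z_{\ell,6}.$$

With $w\doteq2^{16}$, define

$$g\doteq-\sum_{\ell=1}^mw^\ell\left[\sum_{i=1}^6\left(\tfrac12\gamma_{\ell,i}z_{\ell,i}^2+64z_{\ell,0}z_{\ell,i}\right)+\sum_{i=0}^6z_{\ell,i}z_{\ell,i+1}\right].$$

Here $\gamma_{1,i}\doteq64$. For $\ell\ge2$, $\gamma_{\ell,i}\doteq64-385/w$ if $i$ is odd and $\gamma_{\ell,i}\doteq64+1/w$ if $i$ is even.

The sum in (c) has at most two terms from the same level, each at most $1/63$. It has at most twelve terms from adjacent levels, each at most $65/(63\sqrt w)$. This proves (c).

Let $\chi_3=\chi_4=-1$, and $\chi_i=1$ otherwise. Differentiation shows that the slope in coordinate $(\ell,i)$ at a vertex is $2w^\ell$ times

$$64(1+z_{\ell,0}z_{\ell,i})+z_{\ell,i}(z_{\ell,i-1}+z_{\ell,i+1})+\psi_{\ell,i}/w,\tag{11}$$

where $\psi_{1,i}\doteq0$ and, for $\ell\ge2$,

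$$\psi_{\ell,i}\doteq\begin{cases}\chi_iz_{\ell,i}\left(z_{\ell-1,1}+64\sum_{j=1}^6z_{\ell-1,j}\right)-385\ \in[-770,0]&i\text{ odd},\\ \chi_iz_{\ell,i}z_{\ell-1,6}+1\ \in\{0,2\}&i\text{ even}.\end{cases}$$

Call level $\ell$ *sorted* if $z_{\ell,0}=\sigma\in\{\pm1\}$ and $(z_{\ell,1},\dots,z_{\ell,6})$ has the form $(\sigma,\dots,\sigma,-\sigma,\dots,-\sigma)$, where either part may be empty. Its *front* is the first index $i\le6$ with entry $-\sigma$, if there is one. If level $\ell\ge2$ is sorted, then $z_{\ell-1,0},z_{\ell-1,7}\in\{\pm1\}$. If moreover it has front $i$, then

$$z_{\ell-1,0}=(-1)^i\chi_i\sigma.\tag{12}$$

(a) Define a procedure $\mathrm{Run}(\ell,\sigma)$. It is applied when $z_{\ell,0}=\sigma$, $z_{\ell,7}=-\sigma$, and all variables at levels $\le\ell$ equal $-\sigma$. For $i=1,\dots,6$ in turn, it flips $z_{\ell,i}$, and then, if $i$ is odd and $\ell>1$, it calls $\mathrm{Run}(\ell-1,\chi_i\sigma)$. By induction each call meets its precondition, and the procedure ends with all variables at levels $\le\ell$ equal to $\sigma$. Its number of flips satisfies $P_1=6$ and $P_\ell=3P_{\ell-1}+6$. Our path is that of $\mathrm{Run}(m,1)$, and $y_*\doteq y_{m,6}$.

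Along the path all levels are sorted, and a level with a front has $z_{\ell,7}=-z_{\ell,0}$. So (11) is at least $1$ for every variable that is not a front. Consider the vertex just before $(\ell,i)$ is flipped.

- All variables at lower levels equal $z_{\ell-1,0}$, so those levels have no front.
- Level $\ell$ has front $i$. There (11) equals $\psi_{\ell,i}/w$, which is $0$ by (12).
- Each higher level $\ell'$ has an even front and an unfinished call, so $z_{\ell'-1,6}=-z_{\ell'-1,0}$. By (12), the value of (11) at this front is $2/w$, and the slope is at least $1$.

Also, (11) is positive for $(m,6)$ whenever $z_{m,6}=1$. This proves (a).

(b) Suppose that all slopes are positive. We show by downward induction that each level is sorted. Let $z_{\ell,0}=\sigma$ and $z_{\ell,7}$ lie in $\{\pm1\}$, and suppose $z_{\ell,i}=-\sigma$ with $1\le i\le6$. By (11), its two neighbors cannot both equal $\sigma$. If exactly one does, then $\psi_{\ell,i}>0$, that is,

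$$\ell>1,\qquad i\text{ is even},\qquad z_{\ell-1,6}=-\chi_i\sigma.\tag{13}$$

A maximal block of entries $-\sigma$ that ends before index 6 would thus run from index 2 to index 4. This contradicts (13), because $\chi_2\ne\chi_4$. So the level is sorted.

If level $\ell$ has a front, then (12) and (13) show that $\ell>1$ and that level $\ell-1$ has a front too. Hence no level has a front, and all variables equal $z_{m,0}=1$. ■

Below, $M=2^{O(m)}$ denotes an integer that is at least $2^m$ and that bounds $\operatorname{osc}g$, $\|B\|_\infty$, and $\|\nabla g\|_\infty$ on the cube.

The second function, the *fuse*, leads the iterates from a typical starting point to a prescribed vertex. Let $K\doteq\lceil\log^3n\rceil$, $N\ge K^4r$ and $W\ge4K$. The fuse has variables $b_1,\dots,b_N$ and $a_1,\dots,a_{r+1}$. With $a_0\doteq\frac1N\sum_lb_l$ and $a_{r+2}\doteq0$, put

$$F\doteq\sum_{i=1}^{r+1}\big(K(1-a_0)+(1-a_{i-1})-32a_i\big)a_i-\frac1{2K}\sum_{l=1}^N(1+b_l)^2.$$

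We consider $f=WF+G$, where $G$ may involve further variables. We assume that, for some $\eta\in[0,1/K]$ and everywhere on the cube,

$$\left|\frac{\partial G}{\partial b_l}\right|\le1,\qquad\frac{\partial G}{\partial a_i}\ge-\eta W\ \ (i\le r+1),\qquad\frac{\partial G}{\partial a_i}\le0\ \ (i\le r).\tag{14}$$

Call $x^0$ *typical* if $s_j^0\ge n^{-2}$ for all $j$, $a_i^0\le1-K^{-1/2}$ for all $i\ge1$, and at least $N/4$ of the $b_l^0$ are at most $1/2$.

**Lemma 4** *Let $n$ be large, let (14) hold, and let $x^0$ be typical. Suppose the limit of the iterates has $a_1=\dots=a_r=1$. Then there are indices $k_0<\dots<k_r$ such that the numbers $T_i\doteq W\tau_{k_i}$ satisfy $T_0\ge K/C$ and, for $i=1,\dots,r$:*

*(a) $T_i\ge T_{i-1}/(C\eta+C/T_{i-1})\ge2T_{i-1}$.*

*(b) For $j\ge i$, we have $a_j^k\le\max\{a_j^0,\frac12\}$ if $k\le k_i$, and $a_j^k\le n^3/T_{i-1}$ if $k_{i-1}\le k\le k_i$.*

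*(c) For $k\ge k_i$, all $1-b_l^k$ and all $1-a_j^k$ with $j<i$ are at most $n^3/T_i$.*

**Proof.** Divide $f$ by $W$, which multiplies the clock by $W$. Then $-3/K\le\partial_{b_l}\le-1/(2K)$ always, and

$$\frac{\partial f}{\partial a_i}=K(1-a_0)+(1-a_{i-1})-64a_i-a_{i+1}+\frac1W\frac{\partial G}{\partial a_i}.\tag{15}$$

Each $b_l$ increases, and $\theta(1-b_l^k)\ge\tau_k/(2K\Gamma^2)-n^2$. Thus $1-b_l^k\le n^3/\tau_k$.

Let $k_0$ be the first index with $1-a_0<K^{-1/2}$. By then some $b_l$ has moved from at most $1/2$ to at least $3/4$. So $T_0\ge2K/(3\Gamma^2)$ by Lemma 1(b). Before $k_0$ we have $\partial_{a_j}\ge\sqrt K/\Gamma-66\ge1$ for all $j\ge1$. Hence $\theta(a_j^{k_0})\ge T_0/\Gamma^2-\sqrt K\ge T_0/(2\Gamma^2)$.

Let $\rho\doteq1/(200\Gamma)$ and $l_0\doteq k_0$. For $1\le i\le r$, let $l_i$ be the first index $k\ge l_{i-1}$ with $a_i^k>\rho$. It exists by the hypothesis on the limit. We prove the following by induction on $i$.

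(I) For $j>i$, the variable $a_j$ is nonincreasing up to $l_i$, and $\theta(a_j^k)\ge\tau_k/(2\Gamma^2)$ for $k_0\le k\le l_i$.

(II) If $i\ge1$, then $\partial_{a_i}\le-\rho/\Gamma$ at all iterations $k\ge l_i$.

The case $i=0$ has been shown. Let $i\ge1$, $U\doteq\tau_{l_{i-1}}$, and $\epsilon\doteq2\Gamma^2/U\le C/K$. At $l_{i-1}$ we have $a_j\le\epsilon$ for all $j\ge i$. As long as these variables are at most $\rho$, (15) gives $\partial_{a_j}\ge1-66\Gamma\rho-\eta\ge1/2$ for $j>i$. This proves (I).

Let $k_i$ be the first index after $l_{i-1}$ with $a_i>2\epsilon$, so that $k_i\le l_i$. Put $\zeta\doteq\eta+130\Gamma\epsilon$, which is at most $\rho/\Gamma$ for large $n$. At iterations $l_{i-1},\dots,k_i-1$, the last three terms of (15) sum to at least $-\zeta$. By Lemma 1(b),

$$T_i\ge\frac1{2\Gamma^2\epsilon\zeta}=\frac U{4\Gamma^4\zeta}\ge2U.$$

Since $U\ge T_{i-1}$, this gives (a).

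At iteration $k_i-1$ the variable $a_i$ increases, so $K(1-\hat a_0)+(1-\hat a_{i-1})<\zeta$. This inequality persists, because $a_0$ and $a_{i-1}$ keep increasing. Whenever $a_i>\rho$ afterwards, (14) and (15) give $\partial_{a_i}\le\zeta-64\rho/\Gamma\le-\rho/\Gamma$. This proves (II).

Part (b) follows from (I) and from $a_i^k\le2\Gamma\epsilon$ on $[l_{i-1},k_i]$. For (c), let $1\le j<i$ and $k\ge k_i$. Then $\tau_k\ge2\tau_{l_j}$, so (II) gives $\theta(1-a_j^k)\ge\rho\tau_k/(2\Gamma^3)-1/\rho\ge\tau_k/C$. ■

## 5 Doubly Exponential Lower Bound

We now place the counter between the last two variables of the fuse. The resulting problem does not depend on $\beta$ or $\bar t$.

**Theorem 2** *For every large $n$ there exist $Q\prec0$ and $c$, with integer entries of $O(n)$ bits, such that the following hold.*

*(a) The only local minimizer of (1) is $e$.*

*(b) After the scaling $x_j\mapsto|Q_{jj}|^{1/2}x_j$, the eigenvalues of the Hessian lie in $[-1.2,-0.8]$.*

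*(c) For all $x^0$ in a set that has volume $1-o(1)$ and contains $e/2$, the iterates converge to $e$, but*

$$f(x^k)-f(e)\ge\frac{\operatorname{osc}f}{\log^{11}n}\qquad\forall k\le2^{2^{n/4}}.$$

**Proof.** Let

$$r\doteq\lceil2\log n\rceil,\quad m\doteq\lfloor(n-K^4r-r-1)/6\rfloor,\quad N\doteq n-6m-r-1,\quad W\doteq KNM^3.$$

In the variables $x=(b,a,y)$, let $f\doteq WF+G$, up to an additive constant, with

$$G\doteq g(y)+KM(1-a_r)\sum_jy_j+(1-y_*)a_{r+1}.$$

The data are integers with $\|Q\|_\infty+\|c\|_\infty\le H\doteq M^4$, and (14) holds with $\eta=1/M$.

After the scaling in (b), the Hessian is $-I+E$, where $E$ has zero diagonal. The $(b,b)$, $(a,a)$ and $(y,y)$ blocks of $E$ have norm at most $0$, $1/32$ and $0.1$, respectively. The entries of the $(a,b)$ block are at most $(K+1)\sqrt K/(8N)$ in absolute value, so its Frobenius norm is $O(K^{-1/2})$. Those of the $(a,y)$ block are at most $\sqrt{K/M}$, and the $(b,y)$ block is zero. Thus $\|E\|\le0.1+o(1)$, which proves (b) and $Q\prec0$.

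Consider a vertex at which all slopes are positive. It has $b=e$. By (14) and (15) it has, successively, $a_1=\dots=a_r=1$. The slopes of $g$ at $y$ are then positive, using Lemma 3(a) when $y_*=1$. So $y=e$ by Lemma 3(b). Then $a_{r+1}=1$, since its slope would otherwise be zero. This proves (a), and Theorem 1 gives $x^k\to e$.

The center is typical. The points that are not typical have volume at most $2/n+(r+1)K^{-1/2}+\exp(-N/8)=o(1)$. Let $x^0$ be typical. Lemma 4(a) gives

$$T_i\ge\min\{MT_{i-1},T_{i-1}^2\}/C.$$

Since $T_0\ge K/C$, we get $T_i\ge M^{14}$ for some $i\le\log\log M+O(1)\le r-1$. In particular $\tau_{k_r}\ge M^{10}$.

Before $k_r$ we have $1-a_r\ge K^{-1/2}$, so $\partial_{y_j}\ge M\sqrt K/\Gamma-M-1\ge1$. By Lemmas 1 and 4, $x^{k_r}$ is within $M^{-9}$, in the $\infty$-norm, of the vertex

$$v^{-1}:\quad b=e,\quad a_1=\dots=a_{r-1}=1,\quad a_r=a_{r+1}=0,\quad y=0.$$

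For $0\le t\le P$, obtain $v^t$ from $v^{-1}$ by setting $a_r=1$ and $y=\bar y^t$. By (15) and Lemma 3(a), each of $v^{-1},\dots,v^P$ has exactly one zero slope, and its other slopes are at least $1$. The zero slope belongs to the coordinate that changes next, or to $a_{r+1}$ in the case of $v^P$. None of these vertices is the limit.

Apply Lemma 2(b), with $\eta=0$, to each edge of this path in turn. The quantity $12\Gamma^7H^2\epsilon$ starts below $1/2$ and is squared at each edge. Hence some iterate satisfies

$$\|x^{k'}-v^P\|_\infty\le2^{-2^P}.$$

By (7), $s_j^{k'}\ge\Gamma^{-k'}n^{-2}$, so $k'\log\Gamma\ge2^P-2\log n$. Since $P=3^{n/6-o(n)}$ and $(\log3)/6>1/4$, we have $k'\ge2^{2^{n/4}}$ for large $n$.

For $k\le k'$,

$$f(x^k)\ge f(x^{k'})\ge f(v^P)-1=f(e)+32W-1.$$

Finally, $\operatorname{osc}f=W\cdot O(Kr+N/K)=W\cdot O(\log^{10}n)$. This proves (c). ■

By Theorems 1 and 2, the worst-case number of iterations from the center, over strictly concave problems with $O(n)$-bit integer coefficients, is $2^{2^{\Theta(n)}}$.

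## 6 Lower Bound under Perturbation of the Linear Term

Theorem 2 relies on slopes that are exactly zero. One might hope, in the spirit of smoothed analysis [17], that a small random change in $c$ makes the algorithm fast. We show that it need not. The problem below uses the algorithm's own iterations to measure the perturbation and cancel it, and only then starts the counter.

**Theorem 3** *For every large $n$ there exist $Q$ with negative diagonal and $\bar c$, with all entries in $[-1,1]$, such that the following holds. For every $c$ with $\|c-\bar c\|_\infty\le1/n$, the iterates from $x^0=e/2$ and their limit $x^\infty$ satisfy*

$$f(x^k)-f(x^\infty)\ge\frac{\operatorname{osc}f}{n}\qquad\forall k\le2^{n^{1/4}}.$$

**Proof.** *Construction.* Let $m\doteq\lceil n^{1/4}\rceil$, $\omega\doteq M^{-7}$, and

$$\tilde g(y)\doteq g(y)/M-2\omega\sum_jy_j(1-y_j),\qquad\kappa_j\doteq\nabla_j\tilde g(0).$$

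The slopes of $\tilde g$ are those of $g/M$ lowered by $2\omega$, and $\|\nabla\tilde g\|_\infty\le2$.

Let $D$ be the least integer with $(2/3)^D\le\omega$. We schedule $R\doteq6mD$ *tests*. Test $\nu$ has two variables $p_\nu,q_\nu$ of its own, concerns one counter variable $y_{j(\nu)}$, and has a size $\delta_\nu$. Each $y_j$ receives $D$ tests, whose sizes are $\frac13(2/3)^{d-1}$ for $d=1,\dots,D$, in this order. Thus $\delta_\nu\ge\omega/3$.

Let $\Lambda\doteq\lceil18\log M\rceil$ and $r\doteq5\Lambda(2R+2)=O(m^3)$. The remaining $N\doteq n-6m-2R-r-1$ variables are the $b_l$. Write $\alpha_i\doteq a_{5\Lambda i}$ and $\pi_\nu\doteq\alpha_{2\nu}-\alpha_{2\nu+1}$. With $j=j(\nu)$, put

$$\begin{aligned}G_\nu\doteq{}&y_j\big((10+2\delta_\nu)q_\nu-10p_\nu-\delta_\nu\alpha_{2\nu+1}-(20+\kappa_j)\pi_\nu\big)\\&+p_\nu\big(K^2(1-\alpha_1)+10(1-\pi_\nu)+5-\tfrac12Kp_\nu\big)+q_\nu\big(20-40p_\nu-\tfrac12q_\nu\big).\end{aligned}$$

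With $Z\doteq2K^2R$ and $W\doteq2KZ$, let $f\doteq WF+G$, where

$$G\doteq\tilde g(y)+20(1-a_r)\sum_jy_j+(5-10y_*)a_{r+1}-Z\sum_{i=1}^ra_i+\sum_{\nu=1}^RG_\nu+\xi^Tx$$

and $\|\xi\|_\infty\le1$ is the perturbation. For $\xi=0$, all entries of the Hessian and of the linear term are at most $n$ in absolute value. The problem in the theorem is $f/n$, and we work with $f$.

We have $-2Z\le\partial G/\partial a_i\le-1$ for $i\le r$, and (14) holds with $\eta=1/K$. The limit vertex has no negative slope, so it has $b=e$ and $a_1=\dots=a_r=1$. Thus Lemma 4 applies.

*Timing.* Say that a variable is *settled* at $0$ or $1$ if it is within $M^{-9}$ of that value. Replacing settled variables by these values changes $\partial_{y_j}$, $\partial_{p_\nu}$ and $\partial_{q_\nu}$ by at most $\omega/6$. By Lemma 4, for $\Lambda<i\le r$ the variable $a_i$ is settled at $0$ on $[k_\Lambda,k_i]$, and, if $i<r$, at $1$ from $k_{i+1}$ on. Also $a_{r+1}$ is settled at $0$ on $[k_\Lambda,k_r]$.

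A *period* is an interval $[k_i,k_{i+\Lambda}]$. Over a period the clock grows by a factor of at least $M^{18}$, and it ends above $M^{18}/n$. By Lemma 1(b), the depths of $y_j,p_\nu,q_\nu$ are always at most $\Gamma^2n\tau_k$ in absolute value. By Lemma 1(a), therefore, if one of these variables has $\partial\ge\omega/6$ throughout a period, it ends the period settled at $0$. Likewise $\partial\le-\omega/6$ settles it at $1$.

Every period contains an iteration with $\lambda_k\le K^{-2}$. Indeed, by (6) all other iterations add at most $\bar tK^4\sum_k\lambda_k\le n^4$ to the clock.

*Gap $i$* is the interval $[k_{5\Lambda i+1},k_{5\Lambda(i+1)}]$. It contains four consecutive periods. During it, $\alpha_1,\dots,\alpha_i$ are settled at $1$ and the later $\alpha$'s are settled at $0$.

*Sign rules.* Let $\rho\doteq1/(4\Gamma)$. Differentiating $G_\nu$ and using (7) gives the following.

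(R1) $\partial_{q_\nu}\ge1$ if $p_\nu\le\rho$, and $\partial_{q_\nu}\le-1$ if $p_\nu$ is settled at $1$.

(R2) $\partial_{p_\nu}\le-1$ if $p_\nu>\rho$ and $\alpha_1$ is settled at $1$.

(R3) $\partial_{p_\nu}\ge1$ if $p_\nu\le K^{-3/2}$, $q_\nu$ is settled at $0$, and either $y_{j(\nu)}$ is settled at $0$ or $\alpha_{2\nu},\alpha_{2\nu+1}$ are settled at the same value.

*Start.* Up to $k_{5\Lambda}$ we have $\alpha_1\le1/2$, so $\partial_{p_\nu}\ge1$ for all $\nu$. The period starting at $k_\Lambda$ settles all $p_\nu$ at $0$, and the next settles all $q_\nu$ at $0$. Then $\partial_{y_j}\ge1$, and a third period settles all $y_j$ at $0$. By (R1), (R3) and $\partial_{y_j}\ge1$, these variables stay settled through gap 1.

*Tests.* We claim that the following holds at the end of gap $2\nu-1$, for $\nu=1,\dots,R+1$.

- All $y_j$ are settled at $0$, as are the variables of tests $\nu,\dots,R$.
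- The pair $(p,q)$ of each earlier test is settled at $(0,0)$ or $(1,1)$. Its contribution to the partial derivative of its counter variable is then $-\delta$ or $+\delta$, respectively.
- Let $E_j$ be the component of $\xi$ at $y_j$ plus these contributions. Then $|E_j|\le(2/3)^d$ once $y_j$ has had $d$ tests.

This holds for $\nu=1$. Assume it for $\nu\le R$, let $j=j(\nu)$, and follow the iterates to the end of gap $2\nu+1$. By induction on $k$, the other counter variables and the other pairs stay settled. For the pairs this follows from (R1)–(R3), and the other counter variables have $\partial\ge1$. Up to an error of $\omega/6$, $\partial_{y_j}$ is the value at $\hat x^k$ of

$$E_j+\big[(20+\kappa_j)(1-\pi_\nu)-\delta_\nu\alpha_{2\nu+1}\big]-|\nabla_{jj}^2\tilde g|\,y_j-10p_\nu+(10+2\delta_\nu)q_\nu.\tag{16}$$

The bracket is nonnegative. In gap $2\nu+1$ it exceeds $17$, so $\partial_{y_j}\ge1$ there, and $y_j$ ends that gap settled at $0$.

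Consider the time up to the end of the first period of gap $2\nu+1$. There are two cases.

*Case A: $p_\nu$ exceeds $\rho$ during this time.* By (R2) and (R1), the pair is settled at $(1,1)$ two periods later.

*Case B: it does not.* Then $q_\nu$ stays settled at $0$. At an iteration of this period with $\lambda_k\le K^{-2}$, (6) gives $p_\nu\le K^{-3/2}$. From then on (R3) applies, and the pair settles at $(0,0)$.

If $E_j\ge\delta_\nu$, then (16), (R1) and (R3) keep $y_j,p_\nu,q_\nu$ settled at $0$, so Case B occurs. If $E_j\le-\delta_\nu$, then Case A occurs. Otherwise $q_\nu$ would stay settled at $0$, and (16) would give $\partial_{y_j}\le-\omega/6$ throughout gap $2\nu$. One period would settle $y_j$ at $1$. Then $\partial_{p_\nu}\le-1$, and the next period would settle $p_\nu$ at $1$, a contradiction.

So $E_j$ changes by $\pm\delta_\nu$, and it moves toward zero whenever $|E_j|\ge\delta_\nu$. The bound $|E_j|\le3\delta_\nu$ becomes $|E_j|\le2\delta_\nu$, which proves the claim.

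*Counting.* At $k_r$ all variables are settled, and $|E_j|\le\omega$ for all $j$. Let $v^{-1}$ be the corresponding vertex; it has $a_r=a_{r+1}=0$ and $y=0$. For $0\le t<P$, obtain $v^t$ from it by setting $a_r=1$ and $y=\bar y^t$.

Consider the function $2Mf$, for which we may take $H=M^2$. At $v^{-1}$ its slope in $a_r$ is negative, and its other slopes are at least $1$. At $v^t$, the slope in the next counter coordinate lies in $[-6M^{-6},-2M^{-6}]$, and the other slopes are at least $1$. None of these vertices is the limit.

Apply Lemma 2 with $\eta=6M^{-6}$. Use part (a) with $\rho=M^{-9}$ on the first edge, and part (b) with $\epsilon=M^{-5}$ on the others. The iterates come within $M^{-5}$ of $v^0,\dots,v^{P-1}$ in turn. The last of these visits occurs at an index $k'\ge P\ge2^{n^{1/4}}$.

*The limit.* By (R1)–(R3), the pairs $(p_\nu,q_\nu)$ stay settled forever. So $x^\infty$ differs from $v^{P-1}$ only in $y$ and $a_{r+1}$. Suppose that $a_{r+1}^\infty=0$. The slopes at $x^\infty$ are nonnegative and $|E_j|\le\omega$, so all slopes of $g$ at $y^\infty$ are positive. Hence $y^\infty=e$ by Lemma 3(b). But then the slope in $a_{r+1}$ is at most $-4$, which is impossible. Therefore $a_{r+1}^\infty=1$, and

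$$f(x^k)\ge f(x^{k'})\ge f(x^\infty)+32W-O(1)\qquad\forall k\le k'.$$

Since $\operatorname{osc}f=W\cdot O(Kr+n/K)=o(Wn)$, the theorem follows. ■

In particular, the bound holds with probability $1-o(1)$ when $\bar c$ receives independent Gaussian noise of standard deviation $1/(n\log n)$.

Two questions remain open. First, Theorem 3 leaves $Q$ unperturbed and uses exponentially small differences among its entries. For single-flip local search in the maximum cut problem, perturbing the quadratic coefficients gives quasi-polynomial or polynomial bounds [2, 7]. We do not know whether the same is true of the AS algorithm. Second, Theorem 1 needs concavity, and we do not know whether indefinite problems can take longer than doubly exponential time.
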